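# The Critical Learning Rate of Adaptive Parallel Tempering on Unbounded Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Araki and Ikeda proved that their adaptive Parallel Tempering is ergodic for compactly supported targets, and expected that compactness could be removed. We determine, up to a constant factor, the learning rate at which it can be removed with no condition on the shape of the target. We consider Gaussian random-walk proposals, a fixed number of chains with ordered temperatures, and parameters confined to a compact set.

We construct a bounded density, with sub-Gaussian tails and disconnected support, on which their exchange-ratio rule is not ergodic when the temperatures are projected onto disjoint intervals and the proposal variances are fixed. The failure occurs at their learning rate $1/n$ and persists down to $\kappa_1/(n\log n)$. Conversely, every rule that eventually moves the parameters by at most $\kappa_0/(n\log n)$ per step is ergodic for every density whose tempered versions are integrable. At this rate the exchange-ratio rule still learns the temperatures with the prescribed exchange ratios, provided that they lie in the projection intervals.

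## 1 Introduction

Markov chain Monte Carlo (MCMC) methods are valid under very weak assumptions. For example, the Metropolis algorithm with a fixed Gaussian proposal converges for every target density, however irregular. The same holds for the Parallel Tempering (PT) algorithm (Geyer 1991; Hukushima and Nemoto 1996), as long as its auxiliary distributions are proper.

Good temperatures for the PT algorithm are rarely known beforehand. Araki and Ikeda (2012) therefore proposed to learn them during the run from the outcomes of the exchanges. Their Theorem 4 shows that the resulting algorithm is ergodic when the target density is continuous and positive on a compact support. They suggested that compactness could be removed by extending work of Bai et al. (2011), which uses conditions on the tails.

Results on unbounded spaces have replaced compactness by other assumptions. Miasojedow et al. (2013) proved a law of large numbers and convergence of the temperatures for a closely related algorithm, assuming super-exponential tails and regular contours. Craiu et al. (2015) require bounded jumps and a fixed kernel outside a compact set. Chotard (2026) assumes that the adaptive process is bounded in probability. On the negative side, the counterexamples of Roberts and Rosenthal (2007) and Łatuszyński et al. (2013) use learning rules designed for the purpose. These works do not decide whether the exchange-ratio rule can fail, or whether temperatures can be learned in a way that is valid for all targets.

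In this paper we show that both are possible, and that the dividing learning rate has order $1/(n\log n)$. We work with Gaussian proposals, a fixed number of chains and a compact parameter set.

- Above this order, and in particular at the rate $1/n$, the projected exchange-ratio rule can drive a sample to infinity. The target is sub-Gaussian, the adaptation is diminishing, and the proposal variances are not adapted (Theorem 1).
- Below this order, every learning rule is ergodic for every target with proper auxiliary distributions. No continuity, drift or further tail condition is needed (Theorem 2).
- Since $\sum 1/(n\log n)=\infty$, the safe rate still allows the temperatures to be learned (Theorem 3).

Sections 2 and 3 recall the PT algorithm and its adaptive version. Section 4 constructs the example. Section 5 introduces general learning rules, Section 6 states the convergence theorems, and Section 7 concludes. The proofs are in the Appendix.

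## 2 Parallel Tempering Algorithm

Let $\pi$ be a finite-valued probability density on $\mathbb R^p$, let $\mathcal X=\{\pi>0\}$, and call $U=-\log\pi$ the energy. Fix $L\ge2$ and $\alpha_r\in(0,1)$. The parameter $\theta$ consists of inverse temperatures $1=t_1\ge t_2\ge\dots\ge t_L>0$ and proposal variances $\gamma_1,\dots,\gamma_L\in(0,\infty)^p$. The state is $x=(x_1,\dots,x_L)\in\mathcal X^L$, and $l$ is called the level of $x_l$.

With probability $\alpha_r$ the algorithm makes a *parallel step*. Each $x_l$ independently proposes $y\sim N(x_l,\operatorname{diag}\gamma_l)$ and accepts it with probability $e^{-t_l(U(y)-U(x_l))^+}$. Otherwise it makes an *exchange step*. It picks $l$ uniformly from $\{2,\dots,L\}$ and exchanges $x_{l-1}$ and $x_l$ with probability

$$\exp\{-(t_{l-1}-t_l)(U(x_l)-U(x_{l-1}))^+\}.\tag{1}$$

The resulting kernel $K_\theta$ is reversible with respect to

$$m_\theta(dx)=\exp\Big\{-\sum_l t_lU(x_l)\Big\}dx .$$

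We write $\pi_\theta$ for the normalization of $m_\theta$. Its first marginal is $\pi$. The mean of (1) under $\pi_\theta$ is the *stationary exchange ratio* of the pair.

## 3 Adaptive PT Algorithm

Fix a desired exchange ratio $\alpha\in(0,1)$ and intervals $I_l=[t_l^-,t_l^+]$ with

$$1>t_2^+>t_2^->t_3^+>\dots>t_L^+>t_L^->0 .$$

Put $\zeta_l=\log t_l$. When the pair $(l-1,l)$ is tried at time $n$, let $ER^{(n)}$ be $1$ if the exchange is accepted and $0$ otherwise, and set

$$\zeta_l^{(n+1)}=\Pi_l\big(\zeta_l^{(n)}-a_n^l(ER^{(n)}-\alpha)\big).\tag{2}$$

Here $\Pi_l$ is the projection onto $\log I_l$, and the learning coefficient $a_n^l$ is known at time $n$.

This is the rule of Araki and Ikeda with a projection added. The projection keeps the temperatures ordered and excludes runaway parameters as a cause of failure. Their experiments use

$$a_n^l=\frac{\log(1+1/t_l^{(n)})}{1+n/(20+10l)},\tag{3}$$

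which has order $1/n$. Their algorithm also has a step that deletes auxiliary chains, which we omit throughout.

As in their paper, the algorithm is called *ergodic* if the law of $x_1^{(n)}$ converges to $\pi$ in total variation from every initial value.

## 4 A Non-ergodic Example

### 4.1 The target distribution

Let all proposal variances equal a constant $\gamma$, and write $I_L=[u,v]$. Take constants $0<\eta\ll\varepsilon\ll g\ll1$ and a large $\lambda_0$, as specified in Appendix A. Put

$$\lambda_i=(1+\eta)^i\lambda_0,\qquad h=3\varepsilon/(v-u).$$

Define $E_i$ and $G_i$, $i\ge0$, by the following table.

| $i \bmod 3$ | $E_i/\lambda_i$ | $G_i/\lambda_i$ |
|---|---|---|
| 0 | $0$ | $g+\varepsilon$ |
| 1 | $2h$ | $g-\varepsilon+uh$ |
| 2 | $h$ | $g$ |

Place points $z_0=0,z_1,z_2,\dots$ in increasing order on the first axis, with $|z_1|^2=2\gamma\lambda_0$ and $|z_{i+1}-z_i|^2=2\gamma G_i$ for $i\ge1$. The *well* $W_i$ is the closed cube with centre $z_i$ and volume $V_i$, where

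$$V_0=1,\qquad V_{i+1}=\exp\{-\lambda_i+G_i+u(E_{i+1}-E_i)^+\}.$$

The target is

$$\pi(x)\propto\sum_{i\ge0}e^{-E_i}\mathbf 1_{W_i}(x).\tag{4}$$

### 4.2 Behavior of the algorithm

The idea is as follows. Suppose that one sample, the *traveler*, is in a distant well $W_i$, while the others spend most of their time in $W_0$.

When $E_i=0$, exchanges are accepted and rule (2) heats the last level. This lets the traveler climb into the next well. There exchanges are rejected, so the rule cools the last level. The traveler then descends through the following well to energy zero, and the low temperature stops it from climbing back. Each cycle advances it by three wells.

Transport by an oscillating temperature is known in physics as a temperature ratchet (Reimann et al. 1996). Here the learning rule itself produces the oscillation.

**Theorem 1.** *Fix $p,L,\alpha,\alpha_r,\gamma$, the intervals $I_l$, and numbers $A\ge1$ and $\xi\in(1/2,1]$. The constants in (4) and a number $\kappa_1<\infty$ can be chosen so that the following hold.*

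**(i)** *The density $\pi$ is bounded, and is continuous and positive on its support. There is $\delta>0$ with $\int e^{\delta|x|^2}\pi(x)^t\,dx<\infty$ for all $t>0$.*

**(ii)** *Run rule (2) with all proposal variances equal to $\gamma$. Suppose that $a_n/A\le a_n^l\le Aa_n$ for a deterministic non-increasing sequence satisfying*

$$\frac{\kappa_1}{n\log n}\le a_n\le n^{-\xi}\quad\text{for all large }n.$$

*Then for every initial value there is $c>0$ such that*

$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^nP(|x_1^{(j)}|>r)\ge c\quad\text{for every }r<\infty.$$

*In particular, the algorithm is not ergodic, and the weak law of large numbers fails for a bounded function.*

*Proof.* See Appendix A. ∎

The theorem covers the coefficients (3). In the example every fixed kernel $K_\theta$ is ergodic. Since the intervals are disjoint, $K_\theta(x,\cdot)$ is Lipschitz in the temperatures uniformly in $x$, so the adaptation is diminishing. Among the conditions on the target and the proposals in Theorem 4 of Araki and Ikeda, only compactness of the support fails.

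## 5 Generalization to Arbitrary Learning Rules

The converse to Theorem 1 does not depend on the form of rule (2). Fix $t_{\min}\in(0,1)$ and $0<\gamma_-\le\gamma_+<\infty$, and let

$$\Theta=\{1\ge t_2\ge\dots\ge t_L\ge t_{\min}\}\times[\gamma_-,\gamma_+]^{pL}.$$

Distances between parameters are measured in the maximum norm.

An *adaptive PT process* is a process $(X_n,\theta_n)\in\mathcal X^L\times\Theta$, with $X_n=(x_1^{(n)},\dots,x_L^{(n)})$, adapted to a filtration $(\mathcal F_n)$. Given $\mathcal F_n$, the state $X_{n+1}$ is generated by one step of $K_{\theta_n}$ with fresh random draws, which are included in $\mathcal F_{n+1}$. The choice of $\theta_{n+1}$ may depend on the entire history.

## 6 Convergence Theorem

**Theorem 2.** *There is $\kappa_0>0$, depending only on $p,L,\alpha_r$ and $\Theta$, such that an adaptive PT process is ergodic under the following conditions.*

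**(a) Proper auxiliary distributions.** $\int\pi(x)^{t_{\min}}dx<\infty$.

**(b) Slow learning.** *Almost surely, $|\theta_{n+1}-\theta_n|\le\kappa_0/(n\log n)$ for all large $n$.*

*Moreover, $n^{-1}\sum_{j\le n}f(x_1^{(j)})\to\int f\,d\pi$ in probability for every bounded measurable $f$.*

*Proof.* See Appendix B. ∎

The constant $\kappa_0$ does not depend on $\pi$, and the parameters need not converge. Any rule for learning the variances is covered once its increments are clipped to satisfy (b). For comparison, Park and Ray (2024) proved that random walks with adaptively changing weights keep their recurrence when the changes in resistance are summable over times and edges. In Theorem 2 the changes need not be summable.

The logarithm comes from the energy. By time $n$ the samples reach energies of order at most $\log n$, so moving $\theta$ by $1/\log n$ changes the relevant transition rates by a bounded factor. Condition (b) allows such a move only while $n$ grows by a large factor.

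**Theorem 3.** *Assume (a) with $t_{\min}=t_L^-$. Learn the temperatures by (2) with $a_n^l=\kappa/(n\log n)$ for large $n$, where $0<\kappa\le\kappa_0$. Let the variances be fixed, or be learned in $[\gamma_-,\gamma_+]$ subject to (b). Then the algorithm is ergodic. If there are $t_l^*\in I_l$ at which all stationary exchange ratios equal $\alpha$, then $t_l^{(n)}\to t_l^*$ in probability for every $l$.*

*Proof.* See Appendix C. ∎

## 7 Conclusions

Consider the projected exchange-ratio rule with a fixed common proposal variance and coefficients $\kappa/(n\log n)$. For small $\kappa$ it is ergodic for every target with proper auxiliary distributions. For large $\kappa$ it fails on a sub-Gaussian target. Thus the convergence theorem of Araki and Ikeda extends to arbitrary targets if their learning rate is reduced by a logarithmic factor, and this factor is necessary.

The constants $\kappa_0$ and $\kappa_1$ do not match, and we give no rate of convergence. The example has disconnected support. We have not constructed one with a smooth, everywhere positive density.

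# Appendix

Auxiliary notation is local to each appendix.

## A Proof of Theorem 1

Set $g=\min\{1/100,(\xi-1/2)/6\}$. Choose $\varepsilon$ small in terms of $g,L,u,v$, then $\eta$ small in terms of $\varepsilon$, and then $\lambda_0$ large in terms of all the data. The constants in $O(\varepsilon)$ and $O(\eta)$ depend only on $L,u,v$. Congruences are modulo 3.

For $i\ge1$ we have

$$-\log V_i=(1-g+O(\varepsilon))\lambda_i,\qquad 0\le E_i=O(\varepsilon)\lambda_i,\qquad |z_i|\le C_\eta\sqrt{\lambda_i}.$$

The wells are disjoint when $\lambda_0$ is large. This proves (i).

### A.1 Jump probabilities

Let $q$ be the density of $N(0,\gamma I)$, and for $j\ne i$ put

$$\rho_t(i,j)=V_j\,q(z_j-z_i)\,e^{-t(E_j-E_i)^+}.$$

The wells have sides at most one. Hence a Metropolis update at inverse temperature $t$, from any point of $W_i$, lands in $W_j$ with probability

$$\rho_t(i,j)\,e^{O(|z_j-z_i|)}.\tag{5}$$

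**Lemma 1.** *Consider an update from $W_i$ with $t\in[u,1]$.*

1. *If $i\ge3$, it reaches $W_{i+1}$ with probability $\exp\{-\lambda_i-(t-u)(E_{i+1}-E_i)^++O(\sqrt{\lambda_i})\}$.*
2. *If $i\ge3$, it ends outside $W_i\cup W_{i+1}$ with probability at most $e^{-(1-3\varepsilon)\lambda_i}$. The bound improves to $e^{-(1+\varepsilon/2)\lambda_i}$ if $i\not\equiv2$ or $t\ge v-(v-u)/12$.*
3. *If $k\ge i$, it reaches a well of index above $k$ with probability at most $V_i^{-1}e^{-(2-5g/2)\lambda_k}$.*
4. *If $i\ge1$, then $\rho_t(i,i-1)\ge e^{-(1+O(\varepsilon))\lambda_i}$. For all $i$, both $\sum_{j\ne i}\rho_t(i,j)$ and the probability of leaving $W_i$ are at most $1/2$.*

*Proof.* Part 1 follows from the definition of $V_{i+1}$. For $i\ge2$, substitution from the table gives

$$-\frac{\log\rho_t(i,i-1)}{\lambda_i}=O(\eta)+\begin{cases}1+\varepsilon+(t-u)h,&i\equiv0,\\ 1+\varepsilon,&i\equiv1,\\ 1-2\varepsilon+(t-u)h,&i\equiv2.\end{cases}\tag{6}$$

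If $t\ge v-(v-u)/12$, the last expression in the braces is at least $1+3\varepsilon/4$.

Since $G_j\ge\lambda_{j+1}-\lambda_j$, and the first gap contributes $\lambda_0$, we also have

$$-\log V_j+\frac{|z_k-z_j|^2}{2\gamma}\ge(1-g-O(\varepsilon))\lambda_k\qquad(0\le j\le k,\ k\ge1).\tag{7}$$

For large $\lambda_0$, the error in the exponent of (5) is at most $\varepsilon|z_j-z_i|^2/(2\gamma)$.

Let $i\ge3$. Crossing the two gaps on either side of $W_i$ costs $(4g-O(\varepsilon))\lambda_i$ in the exponent. Use (7) with $k=i-2$ for backward jumps, and the bound on $V_j$ for forward jumps. The jumps with $|j-i|\ge2$ then have total probability at most $e^{-(1+2g)\lambda_i}$. Together with (6), this proves part 2.

Part 3 follows from (7), applied to the pair $(i,k+1)$, and from $\sum_{j>k}V_j\le e^{-(1-g-O(\varepsilon))\lambda_k}$. Part 4 follows from (6), from $\rho_t(1,0)=q(z_1)$, and from the smallness of $q(z_1)$ and $\sum_{j\ge1}V_j$. ∎

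### A.2 Comparison with a finite chain

**Lemma 2.** *Let $\hat K$ be an irreducible transition matrix on a set $\mathcal Y$ of size $S$, and let $o\in\mathcal Y$. Let $\mathcal G(x,y)$ be its expected number of visits to $y$ before hitting $o$, starting from $x$. Let $(Y_n)$ be an adapted process and $\sigma\le\tau$ stopping times. Suppose that for $\sigma\le n<\tau$ we have $Y_n\in\mathcal Y\setminus\{o\}$ and*

$$D^{-1}\hat K(Y_n,z)\le P(Y_{n+1}=z\mid\mathcal F_n)\le D\hat K(Y_n,z)\qquad(z\in\mathcal Y\setminus\{Y_n\}).$$

*Then, given $\mathcal F_\sigma$, the expected number of visits to $y$ in $[\sigma,\tau)$ is at most $D^{2S}\mathcal G(Y_\sigma,y)$.*

*Proof.* Consider all arrays of off-diagonal rates within a factor $D$ of those of $\hat K$. For each, let $\mathcal G'$ be the inverse of its Laplacian matrix with row and column $o$ deleted. By the matrix-tree theorem (Chaiken 1982), each entry of $\mathcal G'$ is a ratio of polynomials in the rates with non-negative coefficients and degree at most $S$. Hence $0\le\mathcal G'\le D^{2S}\mathcal G$.

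Choose an array maximizing $\sum_x\mathcal G'(x,y)$. Put $\phi=\mathcal G'(\cdot,y)$, extended by zero at $o$ and outside $\mathcal Y$. For $x\ne o$, every permitted row $k(x,\cdot)$ satisfies

$$\mathbf 1_{\{x=y\}}+\sum_zk(x,z)(\phi(z)-\phi(x))\le0.$$

Indeed, if the left side were $\delta>0$, substituting this row would give an inverse with $\mathcal G''(\cdot,y)=\phi+\delta\mathcal G''(\cdot,x)$, contrary to maximality. Thus $\phi(Y_n)$ plus the number of visits to $y$ in $[\sigma,n)$ is a non-negative supermartingale up to $\tau$. ∎

### A.3 One stay of the traveler

Let $i$ be large, depending also on $(a_n)$. Mark one sample in $W_i$ as the traveler, and follow it through exchanges. Call the other samples *followers*.

The configuration $Y_n$ records the well at each level and the level of the traveler. Let $\mathcal Y_k$ be the set of configurations with the traveler in $W_i$ and all followers in wells of index at most $k$. Let $o\in\mathcal Y_0$ be the configuration with the traveler at level $L$. Put

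$$M_i=\lceil e^{(1-\eta/4)\lambda_i}\rceil,\quad N_i=\lceil e^{(1+\eta/4)\lambda_i}\rceil,\quad \ell=\lceil e^{(1/2+3g)\lambda_i}\rceil,\quad b=\lceil e^{(1/2+4g)\lambda_i}\rceil.$$

Let $k_1=k_1(i)$ be the largest index with $\lambda_{k_1}\le\lambda_i/(4L)$, and $k_2$ the smallest with $\lambda_{k_2}\ge(1/2+g)\lambda_i$. Since $\xi\ge1/2+6g$,

$$b\,a_n\le2e^{-g\lambda_i}\qquad(n\ge M_{i-1}).\tag{8}$$

Let $\delta_n$ be the distance from $\zeta_L^{(n)}$ to $\log u$ if $E_i=0$, and to $\log v$ if $E_i>0$.

**Lemma 3.** *There are positive constants $c,c_0,C_1$, independent of $i$ and $(a_n)$, with the following property for large $i$. Let $\sigma\in[M_{i-1},N_{i-1}]$ be a stopping time with $Y_\sigma\in\mathcal Y_{k_1}$. Let $\tau$ be the first later time at which the traveler is outside $W_i$. With conditional probability at least $1-e^{-c\lambda_i}$:*

1. *every $b$ consecutive times in $[\sigma,\tau\wedge N_i)$ include at least $b/(5C_1)$ visits to $o$;*
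2. *for $\sigma\le n<\tau\wedge N_i$,*
$$\delta_n\le\Big(\delta_\sigma-c_0\sum_{j=\sigma}^{n-1}a_j\Big)^++6Ae^{-g\lambda_i};$$
3. *if $\tau\le N_i$, all followers have index at most $k_1$ at time $\tau$.*

*Proof.* **A frozen chain.** Fix the temperatures and $k\le k_2$. Let $\hat K$ be the PT chain on $\mathcal Y_k$ with jump probabilities $\rho_{t_l}$, suppressing jumps of the traveler and jumps beyond $k$. It is reversible for

$$w(y)\propto\prod_lV_{y_l}e^{-t_lE_{y_l}},\qquad w(o)=1,$$

where $y_l$ is the index of the well at level $l$. Note that $w(y)\le V_j$ whenever $y$ has a follower in $W_j$.

Let $\mathcal R(x)$ be the effective resistance between $x$ and $o$ for the conductances $w(x)\hat K(x,y)$. We use the standard facts that $\mathcal G(y,y)=w(y)\mathcal R(y)$, that $\mathcal G(x,y)/w(y)$ is symmetric, and that $\mathcal R(x)$ is at most the resistance of any path to $o$ (Lyons and Peres 2016, Chapter 2). With the excursion formula for the stationary measure, they give, for $y\ne o$,

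$$\mathcal G(x,y)\le w(y)\min\{\mathcal R(x),\mathcal R(y)\},\qquad\sum_x\hat K(o,x)\mathcal G(x,y)=w(y).\tag{9}$$

For $x\in\mathcal Y_j$ with $j\le k$, move the followers to $W_0$ one well at a time, and then exchange the traveler up to level $L$. This path has at most $L(j+1)$ edges. Its weights stay above $w(x)e^{-O(\varepsilon)\lambda_j}$, and by Lemma 1(4) its transitions have probability at least $e^{-(1+O(\varepsilon))\lambda_j}$. Therefore

$$w(x)\mathcal R(x)\le e^{(1+g/2)\lambda_j}\qquad(x\in\mathcal Y_j).\tag{10}$$

Now freeze the temperatures at their values at any stopping time from $\sigma$ onward. By (5), (8) and Lemma 1(4), during the next $\ell$ steps the true off-diagonal transition probabilities within $\mathcal Y_k$ are within a factor $D_k=e^{C_\eta\sqrt{\lambda_k}}$ of those of $\hat K$. For $k=0$ only exchanges are involved, and the factor $2$ suffices. With $S_k=|\mathcal Y_k|=L(k+1)^{L-1}$ and $\lambda_0$ large,

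$$LS_kD_k^{2S_k+1}\le e^{\varepsilon\lambda_k}\quad\text{for all }k.$$

This bounds the loss in each application of Lemma 2 below.

**Excursions.** Cut the path after $\sigma$ at its visits to $o$. Stop the whole procedure if the traveler leaves $W_i$, a follower passes index $k_2$, or an excursion reaches length $\ell$. The last two events are called *failures*. All estimates below are conditional on the past.

By Lemma 2, (9) and Lemma 1(3), in an excursion from $o$,

$$P(\text{some follower passes index }k)\le e^{-(2-3g)\lambda_k}\qquad(k\le k_2).\tag{11}$$

By Lemma 2, (9) and (10), from any state in $\mathcal Y_k$,

$$E(\text{steps until the excursion ends or leaves }\mathcal Y_k)\le e^{(1+g)\lambda_k}.\tag{12}$$

In an excursion from $o$, let $T_k$ count the steps from the first passage of a follower beyond $k$ onward, including that step. Splitting according to the largest index reached so far gives

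$$ET_k\le e^{-(2-3g)\lambda_k}+\sum_{j>k}e^{-(2-3g)\lambda_{j-1}+(1+g)\lambda_j}\le e^{-\lambda_k/2}.\tag{13}$$

The initial excursion starts at some $x\in\mathcal Y_{k_1}$. Here $w(x)\ge e^{-(L-1)\lambda_{k_1}-E_i}$, so (10) gives $\mathcal R(x)\le e^{\lambda_i/2}$. By (9), the bound (11) with $k=k_2$ holds for this excursion with an extra factor $e^{\lambda_i/2}$.

We have $(2-3g)\lambda_{k_2}\ge(1+g/4)\lambda_i$ and $(1+g)\lambda_{k_2}\le(1/2+2g)\lambda_i$. Repeated use of (12) and Markov's inequality shows that an excursion reaches length $\ell$ with probability at most $2^{-\lfloor e^{g\lambda_i}/3\rfloor}$. At most $N_i$ excursions start before $N_i$. Hence the probability of a failure among them is exponentially small in $\lambda_i$.

**Part 3.** At a parallel step the traveler leaves with probability at most $2e^{-(1-3\varepsilon)\lambda_i}$, conditionally independently of the followers' moves. By (13), the probability that part 3 is violated without a failure is at most

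$$2e^{-(1-3\varepsilon)\lambda_i}\big(\ell+N_ie^{-\lambda_{k_1}/2}\big).$$

This is exponentially small because $\lambda_{k_1}\ge\lambda_i/(5L)$.

**Part 1.** Call a time $n$ *bad* if $Y_n\notin\mathcal Y_0$, or if $E_i>0$ and $Y_n\ne o$. For $y\in\mathcal Y_0\setminus\{o\}$ we have $w(y)\le e^{-(t_{L-1}^--v)E_i}$, where $t_1^-=1$.

Apply Lemma 2 on $\mathcal Y_0$ with $D=2$, and (13) with $k=0$. An excursion from $o$ then has mean length at most a constant $C_1$, and its mean number of bad times is at most $2e^{-\lambda_0/2}$.

For variables in $[0,\ell]$ with successive conditional means at most $\mu$, the Chernoff bound says that a sum of $m$ of them exceeds $2\mu m$ with probability at most $e^{-\mu m/(3\ell)}$. Apply it to the lengths of each run of $\lfloor b/(4C_1)\rfloor$ excursions from $o$, and to the bad times in each run of $b+1$ such excursions. Since $b/\ell$ has order $e^{g\lambda_i}$, a union bound over the runs proves part 1. It also shows that any $b+1$ consecutive times in $[\sigma,\tau\wedge N_i)$ include at most $5e^{-\lambda_0/2}b$ bad times.

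**Part 2.** Put $\beta=(1-\alpha_r)/(2L-2)$. By the binomial tail bound, we may assume that every $b$ consecutive steps before $N_i$ try the pair $(L-1,L)$ at least $\beta b$ times.

Call such a trial *wrong* if it is rejected when $E_i=0$, or accepted when $E_i>0$. A wrong trial starts or ends at a bad time, so each block of $b$ steps has at most $10e^{-\lambda_0/2}b$ of them.

Let $\Delta_n$ be the unprojected increment of $\zeta_L$, measured toward the endpoint that defines $\delta_n$. A wrong trial has $\Delta_n\ge-Aa_n$. Every other trial of this pair has $\Delta_n\ge\min(\alpha,1-\alpha)a_n/A$.

Split any interval into blocks of length $b$, and charge the losses in each block to the gains in the preceding one. Since $a_n$ is non-increasing, for large $\lambda_0$ and $\sigma\le n'\le n<\tau\wedge N_i$ we obtain

$$\sum_{j=n'}^{n-1}\Delta_j\ge c_0\sum_{j=n'}^{n-1}a_j-3Ab\,a_\sigma,\qquad c_0=\frac{\beta\min(\alpha,1-\alpha)}{4A}.$$

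The projection gives $\delta_{n+1}\le(\delta_n-\Delta_n)^+$. Iterating this inequality and using (8) proves part 2. ∎

### A.4 Escape to infinity

Set $\kappa_1=4\log(v/u)/(c_0\eta)$. For large $i$ we have $\log\log M_i-\log\log N_{i-1}\ge\eta/4$, and so

$$c_0\sum_{N_{i-1}\le n<M_i}a_n\ge\log(v/u).\tag{14}$$

Say that the traveler is *on schedule at $i$* if it is in $W_i$ at a time $\sigma$ as in Lemma 3 and, when $i\equiv2$, also $t_L^{(\sigma)}\ge v-(v-u)/24$. Suppose that this holds. We bound the three ways in which its next move can go wrong.

- *It moves to a well other than $W_{i+1}$.* While the inequality in Lemma 3(2) holds, the improved bound in Lemma 1(2) applies at every level. Such a move by time $N_i$ therefore has probability at most $N_ie^{-(1+\varepsilon/2)\lambda_i}$.
- *It moves to $W_{i+1}$ by time $M_i$.* This has probability at most $M_ie^{-\lambda_i+O(\sqrt{\lambda_i})}$.
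- *It is still in $W_i$ at time $N_i$.* On the event of Lemma 3, (14) gives $\delta_n\le6Ae^{-g\lambda_i}$ on $[M_i,N_i)$, and this interval contains at least $N_i/(10C_1)$ visits to $o$. At each such visit the traveler moves forward with probability at least $e^{-\lambda_i-O(\sqrt{\lambda_i})}$, by Lemma 1(1). It survives that many visits with probability at most $\exp(-e^{\eta\lambda_i/8})$.

Otherwise, on the event of Lemma 3, it enters $W_{i+1}$ at a time in $(M_i,N_i]$, with all followers of index at most $k_1(i)\le k_1(i+1)$. If $i\equiv1$, then $t_L=v-o(1)$ at that time. So it is on schedule at $i+1$ with conditional probability at least $1-e^{-c'\lambda_i}$, for some $c'>0$.

Choose a large $i_0\equiv0$. From any state, a parallel step reaches $W_0^{L-1}\times W_{i_0}$ with positive probability. Thus the traveler is on schedule at $i_0$ with positive probability. The error probabilities are summable, so with positive probability all the conclusions above hold for every $i\ge i_0$.

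On this event, for each large $i\equiv0$ there are at least $M_i/(10C_1)$ visits to $o$ before $M_i$. From $o$, the next $L-1$ steps carry the traveler to level 1 with probability at least $((1-\alpha_r)/(L-1))^{L-1}$, since all the energies are equal. Hence

$$\sum_{n\le M_i+L}P(x_1^{(n)}\in W_i)\ge c''M_i$$

for some $c''>0$. Since $|z_i|\to\infty$, this proves (ii). ∎

## B Proof of Theorem 2

Write $d=L-1+pL$ and $\delta_n=\kappa_0/(n\log n)$. Unless indicated otherwise, constants depend only on $p,L,\alpha_r,\Theta$. We will decrease $\kappa_0$ finitely many times.

The difficulty is that $\theta_n$ depends on the path. We control all nearby parameters at once by extending the kernel to complex $\theta$. Lemma 4 uses the classical method of sectorial forms (Kato 1966) and a contour estimate of the kind used by Nagy and Zemánek (1999).

### B.1 Truncated kernels

For $R\ge1$, let $D_R=\{x\in\mathcal X^L:\max_l|U(x_l)|\le R\}$. Define $K_{\theta,R}$ on $D_R$ by additionally rejecting each proposal $y$ with $|U(y)|>R$ or $|y-x_l|^2>R$. Its Dirichlet form is

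$$\mathcal E_{\theta,R}(f)=\tfrac12\iint|f(x)-f(y)|^2\,m_\theta(dx)K_{\theta,R}(x,dy).$$

A Metropolis kernel with Gaussian random-walk proposals is positive semidefinite (Baxendale 2005). This is because both the Gaussian kernel and the kernel $\min\{\pi^t(x),\pi^t(y)\}$ are positive semidefinite. Truncation decreases the single-level Dirichlet form, so the truncated single-level operators satisfy $0\le P_l\le I$. They commute, and hence

$$I-\prod_lP_l\le\sum_l(I-P_l)\le L\Big(I-\prod_lP_l\Big).$$

It follows that

$$\mathcal E_{\theta,R}(f)\le(2-\alpha_r)\|f\|^2_{L^2(m_\theta)},\qquad\mathcal E_{\theta,R}(f)\le L\,\mathcal E_{\theta,R'}(f)\quad(R\le R').\tag{15}$$

Given also $N\ge1$ and $J\subset\mathcal X^L$, define the seminorm

$$\|f\|_\theta^2=\int_{J\cap D_R}|f|^2dm_\theta+N\mathcal E_{\theta,R}(f).$$

It does not increase when $f$ is replaced by $|f|$, or by the minimum of $|f|$ and a positive constant.

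**Lemma 4.** *There are $r\in(0,1)$ and $C$ such that, for every $\theta_0\in\Theta$, the kernel $K_{\theta,R}$ extends holomorphically to the complex polydisc $|\theta-\theta_0|\le r/R$. There, for bounded $f$ and $0\le s\le N$,*

$$\|K_{\theta,R}^sf\|_{\theta_0}\le C\|f\|_{\theta_0},\qquad\|K_{\theta,R}^sf\|_{\theta_0}\le C\sqrt{\frac N{s+1}}\,\|f\|_{L^2(m_{\theta_0})}.\tag{16}$$

*For $\theta\in\Theta$ in this polydisc, $m_\theta$ on $D_R$ and $\mathcal E_{\theta,R}$ are within a factor $2$ of their values at $\theta_0$.*

*Proof.* Use the formulas of Section 2 for complex $\theta$. The complex kernel has total mass one, and $c_\theta(dx,dy)=m_\theta(dx)K_{\theta,R}(x,dy)$ is symmetric.

We claim that $dm_\theta/dm_{\theta_0}$ on $D_R$, and $dc_\theta/dc_{\theta_0}$ off the diagonal, tend to $1$ uniformly as $r\to0$. For $m_\theta$, accepted moves and accepted exchanges, this follows from the truncation. Rejected exchanges affect only the diagonal.

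It remains to treat the rejection probability at a single level. This is an integral of the proposal density against either $1$ or $1-e^{-t\Delta}$, with $0\le\Delta\le2R$. The latter factor has relative change $O(r)$, since $t\Delta e^{-t\Delta}\le1-e^{-t\Delta}$. The proposal density at increment $y$ has relative change at most $e^{Cr(1+|y|^2)/R}-1$. This is uniformly small on $|y|^2\le R$. Its conditional mean on $|y|^2>R$ is also small, because polar coordinates show that the excess $|y|^2-R$ has an exponential moment bounded uniformly in $R$. The claim follows.

Write $K=K_{\theta,R}$, $\mathcal E=\mathcal E_{\theta_0,R}$, and $\|\cdot\|$ for the norm of $L^2(D_R,m_{\theta_0})$. For a small $\beta=\beta(\alpha_r)>0$, let $\Omega=\{z\ne1:|z|\ge1-\beta|\arg z|\}$. Then

$$|z-1+a|\ge\frac{\alpha_r}{10}(|z-1|+a)\qquad(z\in\Omega,\ 0\le a\le2-\alpha_r).\tag{17}$$

Indeed, for $|z|\ge1$ the left side is at least $1-|1-a|\ge\alpha_ra/2$, which gives (17) with $\alpha_r/5$. Any other $z\in\Omega$ lies within $2\beta|z'-1|$ of $z'=z/|z|$.

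Consider the sesquilinear form

$$B_z(f,f')=\int(zf-Kf)\overline{f'}\,dm_\theta=(z-1)\int f\overline{f'}\,dm_\theta+\tfrac12\iint(f(x)-f(y))\overline{(f'(x)-f'(y))}\,dc_\theta.$$

By (15), (17) and the claim, for small $r$,

$$|B_z(f,f)|\ge\frac{\alpha_r}{20}\big(|z-1|\|f\|^2+\mathcal E(f)\big).$$

Thus $z-K$ is invertible for $z\in\Omega$, by the Lax–Milgram theorem. Apply the same inequality to $f_z=(z-K)^{-1}f$ and to $f_z'=(z-K)^{-1}(I-K)f$. The Cauchy–Schwarz inequality gives

$$|z-1|\|f_z\|^2+\mathcal E(f_z)\le\frac{C\|f\|^2}{|z-1|},\qquad|z-1|\|f_z'\|^2+\mathcal E(f_z')\le C\mathcal E(f).$$

For $s\ge1$, use the contour $|z|=1+1/s-\beta|\arg z|$, which encloses the spectrum. With $\oint$ denoting the normalized Cauchy integral,

$$K^sf=\oint z^sf_z\,dz,\qquad K^sf-f=-\oint\frac{z^sf_z'}{z-1}\,dz.$$

On this contour $|z|^s\le e^{1-\beta s|\arg z|}$ and $|z-1|\ge(1/s+|\arg z|)/C$. So $\int|z|^s|z-1|^{-a}|dz|\le Cs^{a-1}$ for $a=\frac12,1,\frac32$. Consequently

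$$\|K^sf\|^2+s\,\mathcal E(K^sf)\le C\|f\|^2,\qquad\|K^sf-f\|^2+s\,\mathcal E(K^sf)\le Cs\,\mathcal E(f).$$

These inequalities imply (16). The case $s=0$ follows from (15). ∎

### B.2 A block of adaptive steps

Partition $\Theta$ by a grid of mesh $r/(4R)$, and choose a point $\theta_Q$ in each non-empty cell $Q$. There are at most $CR^d$ cells.

Call decreasing events $A_j\in\mathcal F_j$ *admissible* if:

- on $A_j$ we have $X_j\in D_R$;
- on $A_{j+1}$, no Metropolis move at step $j$ is longer than $\sqrt R$, and $|\theta_{j+1}-\theta_j|\le\delta_j$.

Define

$$\Phi(n)=\sum_Q\ \sup_{\|f\|_{\theta_Q}\le1}E\big[|f(X_n)|;\,A_n,\ \theta_n\in Q\big].$$

**Lemma 5.** *Suppose that the events are admissible on $[n,n']$, that $n'-n\le N$, and that $R\sum_{j=n}^{n'-1}\delta_j\le r/4$. Then $\Phi(n')\le C_0\Phi(n)$, and*

$$E[|f(X_{n'})|;A_{n'}]\le C\Phi(n)\sup_{\theta\in\Theta}\|f\|_{L^2(m_\theta)}\Bigg(\sqrt{\frac N{n'-n+1}}+R\sum_{j=n}^{n'-1}\delta_j\sqrt{\frac N{n'-j}}\Bigg).\tag{18}$$

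*Proof.* Fix $Q$ and put $\mu_j(f)=E[f(X_j);A_j,\theta_n\in Q]$. On this event $|\theta_j-\theta_Q|\le r/(2R)$. Let $b_j$ be the supremum of $\mu_j(|f|)$ over $\|f\|_{\theta_Q}\le1$. By monotone convergence it suffices to consider bounded $f\ge0$.

Expand $F_s(\theta,x)=K_{\theta,R}^sf(x)$ over multi-indices $\nu$:

$$F_s(\theta,x)=\sum_\nu\big(R(\theta-\theta_Q)/r\big)^\nu f_{s,\nu}(x).$$

By Cauchy's formula and Minkowski's inequality, each $f_{s,\nu}$ satisfies both bounds in (16), with $\theta_0=\theta_Q$. Up to a constant, so does

$$H_s=\frac2r\sum_\nu(1+|\nu|)2^{-|\nu|}|f_{s,\nu}|.$$

For $\theta,\theta'$ within $r/(2R)$ of $\theta_Q$, we have the pointwise bounds

$$|F_s(\theta,\cdot)|\le H_s,\qquad|F_s(\theta,\cdot)-F_s(\theta',\cdot)|\le R|\theta-\theta'|H_s.$$

On $A_{j+1}$ the true and truncated steps agree when they use the same draws. Since $F_s\ge0$ on $\Theta$,

$$E[F_s(\theta_j,X_{j+1})\mathbf 1_{A_{j+1}}\mid\mathcal F_j]\le F_{s+1}(\theta_j,X_j)\mathbf 1_{A_j}.$$

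Telescope $F_{m-j}(\theta_j,X_j)$ from $j=n$ to $j=m\le n'$. As $F_0$ does not depend on $\theta$, we get

$$\mu_m(f)\le\mu_n(H_{m-n})+R\sum_{j=n}^{m-2}\delta_j\,\mu_{j+1}(H_{m-j-1}).\tag{19}$$

The first bound in (16) gives $b_m\le Cb_n+CR\sum_{j=n}^{m-2}\delta_jb_{j+1}$. By Gronwall's inequality, $b_m\le Cb_n$.

At time $n'$ the parameter lies in one of a bounded number of cells near $Q$, and their seminorms are comparable to that of $Q$. Summing over $Q$ proves the first assertion. Inserting the second bound of (16) in (19) proves (18). ∎

### B.3 The energy grows at most logarithmically

We first record a crude density bound. Let $q_*$ bound all proposal densities. Imagine that proposals are drawn at every step, whether used or not. By successive conditioning, any $L$ distinct proposals have joint density at most $q_*^L$. Hence, restricted to the event that every sample has moved at least once,

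$$X_n\text{ has Lebesgue density at most }(Lnq_*)^L.\tag{20}$$

Almost surely every sample eventually moves, since its probability of leaving its initial point is bounded below over $\Theta$ and over the levels.

**Lemma 6.** *There is a constant $M$ such that, if $\kappa_0$ is small, then almost surely for all large $n$ we have $X_n\in D_{M\log n}$, and all moves at step $n$ have squared length at most $M\log n$.*

*Proof.* By the Borel–Cantelli lemma there is a constant $M_0\ge3/t_{\min}$ such that, almost surely for all large $n$:

- the proposal increments have squared length at most $M_0\log n$;
- no proposal $y$ has $\pi(y)>n^2$;
- no accepted move raises the energy by more than $(2/t_{\min})\log n$.

Consequently, for all large $n$,

$$-3\log n\le U(x_l^{(n)})\le M_0n\log n,\qquad|x_l^{(n)}|\le n^2.$$

Let $A_n^0$ be the event that all samples have moved by time $n_0$, and that these bounds and the bound in (b) hold between times $n_0$ and $n$. Then $P(\bigcap_nA_n^0)\to1$ as $n_0\to\infty$.

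For an integer $B\ge M_0$ to be chosen, and $n_0\ge4B$, put

$$n_{k+1}=n_k^{2B},\qquad R_0=M_0n_0\log n_0,\qquad R_{k+1}=B(R_k+\log n_{k+1}).$$

By induction,

$$R_k/\log n_k\le2^{-k}M_0n_0+2B.\tag{21}$$

Let $A_n$ be $A_n^0$ with the added requirement that, up to time $n$, the energies in each window $[n_k,n_{k+1}]$ have stayed at most $R_{k+1}$. On this window the events are admissible for $R=R_{k+1}$. Take $N=n_{k+1}$ and $J=\mathcal X^L$. By (20) and the Cauchy–Schwarz inequality,

$$\Phi(n_k)\le CR^dN^{L/2}e^{LR_k/2}.$$

In the window, (21) gives $R\delta_j\le2BM_0\kappa_0$, and $\sum_j\delta_j\le\kappa_0(1+\log2B)$. For small $\kappa_0$ we can therefore split the window into at most $1+8R\kappa_0(1+\log2B)/r$ blocks to which Lemma 5 applies. If $\kappa_0$ is small enough in terms of $B$, then

$$\Phi(n)\le C_0e^{t_{\min}R/8}\Phi(n_k)\qquad(n_k\le n\le n_{k+1}).$$

On $A_n$, the conditional probability that some energy exceeds $R$ at the next step is at most $f(X_n)$. Here

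$$f(x)=\sum_le^{-t_{\min}(R-U(x_l))}$$

if $|x_l|\le N^2$ and $-3\log N\le U(x_l)\le R$ for all $l$, and $f(x)=0$ otherwise. Since $f^2\le Lf$,

$$\int f^2dm_\theta\le CN^{3L+2pL}e^{-t_{\min}R}.$$

Also $\|f\|_\theta^2\le3N\int f^2dm_\theta$ by (15). Summing over the window, the probability of a first violation of the added requirement there is at most

$$CN^Ce^{LR_k/2-t_{\min}R/4},$$

with $C$ independent of $B$. Fix $B$ so large that this is at most $C/N$, and then fix $\kappa_0$.

The sum $\sum_kC/n_{k+1}$ tends to zero as $n_0\to\infty$. By (21), $R_{k+1}\le6B^2\log n_k$ for large $k$. The lemma follows with $M=6B^2$. ∎

### B.4 A bound that is uniform in time

Put $\bar m(dx)=\prod_l(\pi(x_l)+\pi(x_l)^{t_{\min}})\,dx$. This measure dominates every $m_\theta$, and it is finite by (a).

**Lemma 7.** *If $\kappa_0$ is small, then for every $\epsilon\in(0,1)$ there are an event $A$ with $P(A)\ge1-\epsilon$ and a finite constant $C_*$, both depending on the process, such that for all large $n$ and all measurable $f$,*

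$$E[|f(X_n)|;A]\le C_*\|f\|_{L^2(\bar m)}.$$

*Proof.* Let $H\ge2$ be an integer to be chosen. Take $n_0\ge2H$ and

$$J=\{x:|x_l|\le a,\ |U(x_l)|\le a\text{ for all }l\}.$$

Let $A_n$ be the event that $X_{n_0}\in J$, that all samples have moved by time $n_0$, and that the bounds of (b) and Lemma 6 hold between times $n_0$ and $n$. Choosing first $n_0$ and then $a$ large gives $P(A)\ge1-\epsilon$ for $A=\bigcap_nA_n$.

Put $n_k=H^kn_0$, $N_k=2n_{k+1}$ and $R_k=M\log N_k$. Write $\|\cdot\|_{\theta,k}$ and $\Phi_k$ for the objects defined with $R_k,N_k,J$. The events are admissible on $[n_k,N_k]$, and

$$R_k\sum_{n_k\le j<N_k}\delta_j\le2M\kappa_0(1+\log2H)\le r/4$$

when $\kappa_0$ is small in terms of $H$. So Lemma 5 gives $\Phi_k(n_{k+1})\le C_0\Phi_k(n_k)$.

Since $R_{k+1}\le2R_k$, each cell $Q$ of the $k$th grid meets at most $3^d$ cells $Q'$ of the next grid. For such a pair, Lemma 4 and (15) give

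$$\|f\|_{\theta_Q,k}^2\le2\int_{J\cap D_{R_{k+1}}}|f|^2dm_{\theta_{Q'}}+2LN_k\,\mathcal E_{\theta_{Q'},R_{k+1}}(f).\tag{22}$$

By (20), $\Phi_0(n_0)$ is finite. Hence every $\Phi_k(n_k)$ is finite.

For large $k$, the truncation permits all parallel moves within $J$. The measure $m_\theta(dx)K_{\theta,R_k}(x,dy)$ then dominates a fixed positive multiple of $dx\,dy$ on $J\times J$. Writing $f_J$ for the Lebesgue average of $f$ over $J$, we obtain

$$\int_J|f-f_J|^2dm_\theta\le C_J\,\mathcal E_{\theta,R_k}(f),\qquad|f_J|\le C_J\|f\|_{\theta,k},$$

with $C_J$ independent of $\theta$ and $k$. If $\|f\|_{\theta_{Q'},k+1}\le1$, then (22) yields, for large $k$,

$$\|f-f_J\|_{\theta_Q,k}^2\le\frac{2(C_J+LN_k)}{N_{k+1}}\le\frac{4L}H.$$

Use $|f|\le|f_J|+|f-f_J|$ and sum over the cells. The constant terms are weighted by the probabilities of the cells, so

$$\Phi_{k+1}(n_{k+1})\le C_J+2\cdot3^dC_0\sqrt{L/H}\;\Phi_k(n_k).$$

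Choose $H$ to make the last coefficient at most $1/2$. This choice does not depend on $\pi$, $J$ or $\epsilon$, so neither does $\kappa_0$. It follows that $\sup_k\Phi_k(n_k)<\infty$.

Finally, for $2n_k\le n\le2n_{k+1}$, apply (18) on $[n_k,n]$. The expression in parentheses is bounded uniformly in $k$, because $n-n_k\ge N_k/(2H)$ and $R_k\delta_j\le2M\kappa_0/n_k$. ∎

### B.5 Completion of the proof

The last step follows the scheme of Roberts and Rosenthal (2007). Each $K_\theta$ is Lebesgue-irreducible on $\mathcal X^L$ and aperiodic, with invariant distribution $\pi_\theta$. Hence $\|K_\theta^s(x,\cdot)-\pi_\theta\|_{TV}\downarrow0$ for almost every $x$ (Roberts and Rosenthal 2004, Theorem 4). This extends to every $x$, because the singular part of $K_\theta^s(x,\cdot)$ has mass tending to zero by (20).

For fixed $x$ and $s$, this distance is continuous in $\theta$ by dominated convergence. Dini's theorem gives

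$$f_s(x):=\sup_{\theta\in\Theta}\|K_\theta^s(x,\cdot)-\pi_\theta\|_{TV}\downarrow0.$$

As $\bar m$ is finite, $\|f_s\|_{L^2(\bar m)}\to0$. Lemma 7 now shows that $\lim_s\limsup_nEf_s(X_n)=0$.

The formulas of Section 2 give

$$\|K_\theta(x,\cdot)-K_{\theta'}(x,\cdot)\|_{TV}\le C|\theta-\theta'|\big(1+\max_l|U(x_l)|\big).$$

By (b) and Lemma 6, for fixed $s$ the bounded variable $\sum_{j=n}^{n+s-1}\|K_{\theta_j}(X_j,\cdot)-K_{\theta_n}(X_j,\cdot)\|_{TV}$ tends to zero almost surely. By telescoping, its conditional mean bounds the distance between $P(X_{n+s}\in\cdot\mid\mathcal F_n)$ and $K_{\theta_n}^s(X_n,\cdot)$. Therefore

$$\lim_{s\to\infty}\limsup_{n\to\infty}E\,\|P(X_{n+s}\in\cdot\mid\mathcal F_n)-\pi_{\theta_n}\|_{TV}=0.\tag{23}$$

Every $\pi_\theta$ has first marginal $\pi$, so the process is ergodic.

For bounded $f$, the variables $f(x_1^{(n+s)})-E[f(x_1^{(n+s)})\mid\mathcal F_n]$ are bounded, centred, and uncorrelated at lags of at least $s$. Their averages tend to zero in $L^2$. Together with (23), this proves the weak law of large numbers. ∎

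## C Proof of Theorem 3

Since $|t_l^{(n+1)}-t_l^{(n)}|\le|\zeta_l^{(n+1)}-\zeta_l^{(n)}|\le a_n^l$, Theorem 2 and (23) apply.

Let $h(t',t)$ be the stationary exchange ratio for $t'>t$, and let $\pi_t\propto\pi^t$. The function $h$ is continuous. We recall why it is strictly increasing in $t$ (compare Miasojedow et al. 2013, Proposition 7). Detailed balance gives $h(t',t)=\int\phi(U)\,d\pi_t$, where

$$\phi(y)=2\pi_{t'}(U>y)+\pi_{t'}(U=y).$$

The energy is not almost surely constant, since otherwise every exchange ratio would be $1$. So $\phi$ is non-increasing and $\phi(U)$ is not constant. Hence $\partial_th=-\operatorname{Cov}_{\pi_t}(\phi(U),U)>0$ for $t>t_{\min}$.

We use induction on $l$, starting from $t_1^{(n)}=t_1^*=1$. Put $y_n=\zeta_l^{(n)}-\log t_l^*$ and $\beta=(1-\alpha_r)/(L-1)$. Let $h_n$ be the probability (1) at $(X_n,\theta_n)$. Projection does not increase $|y_n|$, so

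$$Ey_{n+1}^2\le Ey_n^2-2\beta a_n^l\,E[y_n(h_n-\alpha)]+(a_n^l)^2.$$

The intervals are disjoint, so (1) is Lipschitz in the temperatures uniformly in $x$. We may thus replace $\theta_n$ by $\theta_{n-s}$ at a cost $o(1)$ and apply (23). With the induction hypothesis, this gives

$$E[y_n(h_n-\alpha)]=E\big[y_n\big(h(t_{l-1}^*,t_l^{(n)})-\alpha\big)\big]+o(1).$$

By strict monotonicity and compactness, for every $\epsilon>0$ there is $c_\epsilon>0$ such that the integrand on the right is at least $c_\epsilon(y_n^2-\epsilon)$. Therefore

$$Ey_{n+1}^2-\epsilon\le(1-2\beta c_\epsilon a_n^l)(Ey_n^2-\epsilon)+o(a_n^l).$$

Since $\sum_na_n^l=\infty$, we get $\limsup_nEy_n^2\le\epsilon$. As $\epsilon$ is arbitrary, $t_l^{(n)}\to t_l^*$ in probability. ∎
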